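# A Short Proof of a Closedness Theorem for Locally Compact Cones in Infinite Linear Programming

Claude

*Autonomous unpublished manuscript*

## §1. Introduction with statement of the problem

Duality for an infinite linear program often rests on the closedness of a single cone. Nakamura and Yamasaki [6] obtained this closedness from their main theorem [6; Theorem 2.1]: if $T$ is a continuous linear map, $C$ is a locally compact convex cone, $D$ is a closed convex cone and $C\cap T^{-1}(D)=\{0\}$, then $T(C)-D$ is closed. In this note we shall prove that theorem by writing down a formula for $T(C)-D$ from which its closedness can be read off.

The programs in question are the following. Let $(X,Y)$ and $(Z,W)$ be dual pairs of real linear spaces, with pairings $((\ ,\ ))_1$ and $((\ ,\ ))_2$, and give all four spaces their weak topologies. The data are a continuous linear map $A\colon X\to Z$, closed convex cones $P\subset X$ and $Q\subset Z$, and points $y_0\in Y$ and $z_0\in Z$. Writing $A^*$ for the adjoint and $P^+$, $Q^+$ for the dual cones, we put

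$$M=\inf\{((x,y_0))_1;\ x\in P,\ Ax-z_0\in Q\}, \tag{1.1}$$

$$M^*=\sup\{((z_0,w))_2;\ w\in Q^+,\ y_0-A^*w\in P^+\}, \tag{1.2}$$

where $\inf\emptyset=\infty$ and $\sup\emptyset=-\infty$. With $R$ the real line and $R^+=[0,\infty)$, let

$$H=\{(Ax-z,\ r+((x,y_0))_1);\ x\in P,\ z\in Q,\ r\in R^+\}\subset Z\times R.$$

The interest of this cone comes from Kretschmer's duality theorem [5; Theorem 3], which we quote in the form of [6; Theorem 1.1].

THEOREM 1.1. *If $H$ is closed and one of $M$, $M^*$ is finite, then $M=M^*$ and the infimum in* (1.1) *is attained.*

In §2 we prove the main theorem of [6] and compare the argument with earlier ones. The proof quotes no lemma, takes no limit and does not use the convexity of the cones. In §3 we deduce the criterion [6; Theorem 3.1] for the closedness of $H$. Theorem 1.1 is needed only for the last corollary.

## §2. Main result

Let $E$ and $U$ be real locally convex spaces and let $T\colon E\to U$ be continuous and linear. By a *cone* we mean a nonempty set, not necessarily convex, which is stable under multiplication by every $t\in R^+$. Let $C\subset E$ and $D\subset U$ be cones. The setting of [6] is the special case in which the topologies are weak and the cones are convex.

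THEOREM 2.1. *Suppose that $C$ is locally compact, $D$ is closed and $C\cap T^{-1}(D)=\{0\}$. Then $T(C)-D$ is closed.*

PROOF. Choose a continuous seminorm $p$ on $E$ such that $K=\{x\in C;\ p(x)\le 1\}$ lies in a compact neighborhood of $0$ in $C$. Being closed in that neighborhood, $K$ is compact. We claim that

$$T(C)-D=\{z\in U;\ Tx-(1-p(x))z\in D\ \text{ for some } x\in K\}. \tag{2.1}$$

If $Tu-z\in D$ with $u\in C$, divide by $1+p(u)$: the point $x=u/(1+p(u))$ lies in $K$ and satisfies $Tx-(1-p(x))z\in D$. Conversely, let $x\in K$ satisfy this relation. Then $p(x)<1$, since $p(x)=1$ would give $Tx\in D$ with $x\ne0$. Dividing by $1-p(x)$, we get $Tu-z\in D$ with $u=x/(1-p(x))\in C$.

By (2.1), $T(C)-D$ is the projection into $U$ of the closed set

$$G=\{(x,z)\in K\times U;\ Tx-(1-p(x))z\in D\}.$$

This projection is closed because $K$ is compact. Indeed, if $z$ is not in it, then $K\times\{z\}$ is covered by finitely many open rectangles $B_i\times V_i$ of $K\times U$ which miss $G$ and have $z\in V_i$, and the neighborhood $\bigcap_i V_i$ of $z$ misses the projection. ∎

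Taking first $D=\{0\}$, and then $T$ equal to the identity, we recover the two corollaries drawn in [6].

COROLLARY 1. *Let $U$ be Hausdorff and let $C$ be locally compact. If $Tx\neq0$ for every nonzero $x\in C$, then $T(C)$ is closed.*

COROLLARY 2. *If a locally compact cone $C_1$ and a closed cone $C_2$ in $E$ meet only at $0$, then $C_1-C_2$ is closed.*

For closed convex cones, Corollary 2 is contained in a theorem of Dieudonné [3; Théorème 1]. Applied to $\{(x,Tx);\ x\in C\}$ and $E\times D$, whose difference is $E\times(T(C)-D)$, the corollary gives back Theorem 2.1. An appeal to [3] would therefore only move the difficulty elsewhere.

REMARK 2.1. The proof in [6; Lemma 2.1] sets aside the case $C=\{0\}$ and constructs a compact set which generates $C$ and omits $0$. It then lifts a convergent net in $T(C)-D$ to a net $t_\alpha u_\alpha$ with $u_\alpha$ in that set, distinguishes whether or not $t_\alpha$ is eventually bounded, and passes to subnets in each case. The same division into a bounded and an unbounded case appears in recent proofs of related results; see [7; Theorem 8] and [8; §2].

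Another familiar method uses compactness twice, first to bound the lifted points and then to find a limit for them. For $D=\{0\}$ in finite dimensions, one can instead treat the limit $0$ separately, normalize both a sequence and its image, and extract a subsequence [2; Lemma 3].

Formula (2.1) replaces these steps by two divisions by a positive number. The hypothesis $C\cap T^{-1}(D)=\{0\}$ enters only algebraically, to exclude $p(x)=1$. No bound has to be proved, and a single finite covering finishes the proof.

REMARK 2.2. The ingredients are classical. When $p$ is a norm, $u\mapsto u/(1+p(u))$ is the usual map of the space onto its open unit ball, and the points with $p(x)=1$ represent directions at infinity. This viewpoint, the closest to ours, is developed in finite dimensions by Rockafellar and Wets [9; Chapter 3], who also treat the closedness of linear images and sums. Homogenizing a constraint by an extra scalar, here $1-p(x)$, and then normalizing is the device of Charnes and Cooper [1]. The last step of the proof is the tube lemma of general topology. What we offer is their combination in (2.1), which we have not seen used for this theorem.

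## §3. The closedness of the cone *H*

We return to the data of §1 and consider the following condition, which is attributed to Fan in [6]:

(F) The only $x\in P$ with $Ax\in Q$ and $((x,y_0))_1\le0$ is $x=0$.

THEOREM 3.1. *If $P$ is locally compact and* (F) *holds, then $H$ is closed.*

PROOF. Define $T\colon X\to Z\times R$ by $Tx=(Ax,((x,y_0))_1)$, and let $D$ be the closed cone $Q\times(-R^+)$. By definition $H=T(P)-D$, and (F) says that $P\cap T^{-1}(D)=\{0\}$. Hence Theorem 2.1 applies with $C=P$. ∎

This statement and its reduction to Theorem 2.1 are due to Nakamura and Yamasaki [6; Theorem 3.1]. They credit the case in which both $P$ and $Q$ are locally compact to Fan [4; Theorem 7]. Together with Theorem 1.1, it gives

COROLLARY. *If $P$ is locally compact,* (F) *holds and one of $M$, $M^*$ is finite, then $M=M^*$ and the infimum in* (1.1) *is attained.*

## References

[1] A. Charnes and W. W. Cooper: Programming with linear fractional functionals, Naval Res. Logist. Quart. **9** (1962), 181–186.

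[2] P. De Leenheer: Stability of diffusively coupled linear systems with an invariant cone, arXiv:1812.11218.

[3] J. Dieudonné: Sur la séparation des ensembles convexes, Math. Ann. **163** (1966), 1–3.

[4] K. Fan: Asymptotic cones and duality of linear relations, J. Approximation Theory **2** (1969), 152–159.

[5] K. S. Kretschmer: Programmes in paired spaces, Canad. J. Math. **13** (1961), 221–238.

[6] T. Nakamura and M. Yamasaki: Sufficient conditions for duality theorems in infinite linear programming problems, Hiroshima Math. J. **9** (1979), 323–334.

[7] H. T. Phung: Separation of convex sets via barrier cones, arXiv:2003.11254.

[8] M. Rásonyi: A note on markets with semi-static trading strategies, arXiv:2608.30558.

[9] R. T. Rockafellar and R. J.-B. Wets: Variational analysis, Grundlehren Math. Wiss. 317, Springer, Berlin, 1998.
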